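# Optimal Parameter Schedules for DIGing on Minimizing Weighted Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Chai and Xu found the best constant parameters of DIGing for the unweighted sum of squares. The resulting rate is $1-\kappa+O(\kappa^{3/2})$, where $\kappa$ is the Laplacian eigengap. We keep the iteration and let its two parameters follow a predetermined schedule. The optimal worst-case rate becomes exactly $(1-\sqrt\kappa)/(1+\sqrt\kappa)$. For arbitrary local weight matrices with condition ratio $\varrho=\mu/L$, explicit periodic schedules give the rate $1-\Theta(\sqrt{\varrho\kappa})$, and we determine the optimal gap from one within a factor of three. A further schedule converges globally for all smooth strongly convex objectives, with the optimal order in $\kappa$.

**Keywords:** DIGing, Worst-Case Convergence Rate, Optimal Parameter Design, Time-Varying Parameters, Chebyshev Polynomials

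## 1. Introduction

In distributed optimization, agents minimize a sum of private functions by exchanging messages with their neighbors. A standard method is DIGing (Nedić et al., 2017; Qu and Li, 2018). It tracks the average gradient and converges linearly, but it is slow on poorly connected networks and ill-conditioned problems.

Let $\kappa$ be the Laplacian eigengap and $\varrho$ the inverse condition number. Scaman et al. (2017) showed that black-box methods need order $(\varrho\kappa)^{-1/2}$ communication rounds per digit of accuracy, and attained this order by a dual method. Kovalev et al. (2020) and Song et al. (2024) attained it with primal gradients. All these algorithms use momentum.

Another line of work tunes the parameters of an existing iteration. For the unweighted sum of squares, Tian et al. (2026a) optimized the step size $\alpha$ and the mixing gain $\varepsilon$ of DIGing over constants and obtained

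$$\gamma^*=\frac{4-\kappa^2+\kappa\sqrt{\kappa^2+8\kappa}}{2(\kappa^2+2\kappa+2)}=1-\kappa+O(\kappa^{3/2}).\tag{1}$$

They concluded that faster convergence requires a different iteration structure. Tian et al. (2026b) found the optimal constant step size for smooth strongly convex functions. Wang et al. (2026) designed certified step sizes for an adapt-then-combine variant on heterogeneous scalar quadratics.

Time-varying parameters are a classical alternative to momentum. Young (1953) used Chebyshev step sizes for linear systems, and Yi et al. (2020) used periodic gains of this kind for average consensus. Nguyen et al. (2023) and Fainman and Vlaski (2025) analyzed gradient tracking with finite-time consensus sequences. Two obstacles arise in applying Chebyshev acceleration to DIGing. Heterogeneous Hessians couple the graph frequencies, and the system matrix can have nonreal eigenvalues, at which Chebyshev polynomials grow exponentially.

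In this paper, we show that scheduling $\alpha$ and $\varepsilon$ is enough to accelerate DIGing, with no extra state, message or gradient evaluation per iteration.

- Theorem 1 replaces (1) by the exact optimum over all schedules, $(1-\sqrt\kappa)/(1+\sqrt\kappa)$.
- Theorem 2, the main result, allows different, noncommuting weight matrices at the agents. It attains the optimal order $\sqrt{\varrho\kappa}$ with no logarithmic loss. Constant parameters cannot exceed the order $\min\{\varrho,\kappa\sqrt\varrho\}$.
- Theorem 3 attains the order $\varrho\sqrt\kappa$ globally for all smooth strongly convex functions.

## 2. Preliminary

### 2.1 Problem Formulation and Notations

We consider

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^N f_i(x),$$

with minimizer $x^*$. Fix $0<\mu\le L$. In the class $\mathcal F_{\mu,L}$, each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Its subclass $\mathcal Q_{\mu,L}$ consists of the weighted sums of squares,

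$$f_i(x)=\tfrac12(x-r_i)^TH_i(x-r_i),\qquad \mu I\preceq H_i=H_i^T\preceq LI .$$

The unweighted problem is $\mathcal Q_{1,1}$.

The vector $\boldsymbol x\in\mathbb R^{Nd}$ stacks the local copies $x_i$. We write $\boldsymbol x^*=\mathbf 1\otimes x^*$, $F(\boldsymbol x)=\sum_if_i(x_i)$ and $H=\operatorname{diag}(H_1,\dots,H_N)$.

### 2.2 Spectral Graph Theory and Chebyshev Polynomials

**Assumption 1.** The graph is undirected and connected, with nonnegative weights. The positive eigenvalues of its Laplacian lie in a known interval $[a,b]$, where $a>0$.

We write $\mathcal L$ for the Kronecker product of the Laplacian with $I_d$. Its kernel is the consensus subspace. Let $P$ be the orthogonal projection onto this kernel, and let $P^\perp=I-P$. Throughout,

$$\kappa=a/b,\qquad \varrho=\mu/L,\qquad s=\sqrt{\varrho\kappa}.$$

Let $T_j$ be the Chebyshev polynomial of degree $j$. For $0<u<v$, the *Chebyshev gains of degree $j$ on $[u,v]$* are

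$$\varepsilon_l=\Big(\frac{v+u}2-\frac{v-u}2\cos\frac{(2l-1)\pi}{2j}\Big)^{-1},\qquad l=1,\dots,j.$$

The product $\prod_l(1-\varepsilon_l\theta)$ equals $T_j\big(\frac{v+u-2\theta}{v-u}\big)/T_j\big(\frac{v+u}{v-u}\big)$. Since $T_j(\cosh w)=\cosh jw$, every $\theta\in\mathbb C$ satisfies

$$\Big|\prod_{l=1}^j(1-\varepsilon_l\theta)\Big|\le\frac{\cosh jg(\theta)}{\cosh jg(0)},\qquad \cosh g(\theta)=\frac{|\theta-u|+|\theta-v|}{v-u},\quad g\ge0.\tag{2}$$

Here $g=0$ on $[u,v]$, $g\le g(0)$ on $[0,u]$, and $e^{-g(0)}=(\sqrt v-\sqrt u)/(\sqrt v+\sqrt u)$.

## 3. DIGing algorithm with scheduled parameters

We use the iteration of Tian et al. (2026a), with a time index on the two parameters:

$$\begin{aligned}\boldsymbol x(k+1)&=(I-\varepsilon_k\mathcal L)\boldsymbol x(k)-\alpha_k\boldsymbol y(k),\\ \boldsymbol y(k+1)&=(I-\varepsilon_k\mathcal L)\boldsymbol y(k)+\nabla F(\boldsymbol x(k+1))-\nabla F(\boldsymbol x(k)).\end{aligned}\tag{3}$$

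The point $\boldsymbol x(0)$ is arbitrary and $\boldsymbol y(0)=\nabla F(\boldsymbol x(0))$. By induction, $P\boldsymbol y(k)=P\nabla F(\boldsymbol x(k))$.

A *schedule* is a real sequence $(\alpha_k,\varepsilon_k)_{k\ge0}$, common to all agents and chosen in advance from $a,b,\mu,L$. Arithmetic is assumed exact.

**Definition 1.** The worst-case rate of a schedule on a class $\mathcal C$ is the supremum of

$$\limsup_{k\to\infty}\|\boldsymbol x(k)-\boldsymbol x^*\|^{1/k}$$

over all $N$ and $d$, all graphs satisfying Assumption 1, all objectives in $\mathcal C$ and all $\boldsymbol x(0)$. Its infimum over schedules is denoted by $\Gamma(\mathcal C)$.

Restricting the infimum for $\mathcal Q_{1,1}$ to positive constant schedules gives (1).

## 4. Convergence analysis and optimal parameter design

### 4.1 Problem Transformation and Spectral Localization

For an objective in $\mathcal Q_{\mu,L}$, put $e=\boldsymbol x-\boldsymbol x^*$ and $z=\boldsymbol y-He$. Then $z(0)=\nabla F(\boldsymbol x^*)\in\operatorname{range}\mathcal L$ and $z(k+1)=z(k)-\varepsilon_k\mathcal L\boldsymbol y(k)$.

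Suppose that $\alpha_k=c\,\varepsilon_k$ for a fixed $c>0$. The state $\xi=(e,z)$ then obeys

$$\xi(k+1)=(I-\varepsilon_kK)\xi(k),\qquad K=\begin{bmatrix}\mathcal L+cH&cI\\ \mathcal LH&\mathcal L\end{bmatrix}.\tag{4}$$

We always restrict $K$ to the invariant space $\mathbb C^{Nd}\times\operatorname{range}\mathcal L$. All steps in (4) commute, so the task is to find a polynomial with real zeros that is small on the spectrum of $K$.

**Lemma 1.** If $(e,z)$ is an eigenvector of $K$ with eigenvalue $\theta$, then $e\ne0$, $\theta\ne0$, and $(\theta I-\mathcal L)^2e=c\theta He$.

*Proof.* If $(K-\theta I)(e,z)=(u,w)$, elimination of $z$ gives

$$\begin{aligned}cz&=(\theta I-\mathcal L-cH)e+u,\\(\theta I-\mathcal L)^2e-c\theta He&=-cw-(\theta I-\mathcal L)u.\end{aligned}\tag{5}$$

Take $u=w=0$. The first identity shows that $e\neq0$, and the second is the asserted equation. If $\theta=0$, then $\mathcal Le=0$ and $He=-z\in\operatorname{range}\mathcal L$. This gives $e^*He=0$, which is impossible. ∎

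For the weighted problem we choose

$$c=\frac a{2L},\qquad m=c\mu=\frac{\varrho a}2,\qquad \ell=cL=\frac a2 .$$

Put $\phi(\lambda)=(\theta-\lambda)^2/\theta$, so that Lemma 1 reads $\phi(\mathcal L)e=cHe$. Normalize $\|e\|=1$. The squared norms of the components of $e$ in the eigenspaces of $\mathcal L$ form a probability distribution on $\{0\}\cup[a,b]$. Denote its expectation by $\mathbb E$. Then $\mathbb E\phi=ce^*He$ and $\mathbb E|\phi|^2=\|cHe\|^2$. Since $(cH-mI)(cH-\ell I)\preceq0$, we obtain

$$h:=\mathbb E\phi\in\mathbb R,\qquad \mathbb E|\phi|^2\le(m+\ell)h-m\ell.\tag{6}$$

These two conditions replace the decoupling by graph frequency.

**Lemma 2.** If $\theta\ne0$ and (6) holds for some probability distribution on $\{0\}\cup[a,b]$, then $\theta$ belongs to

$$\Omega=[m,2b]\cup\Omega',\qquad \Omega'=\{\theta:\ a\le|\theta|\le b,\ \ |\theta|-\operatorname{Re}\theta\le a/30\}.$$

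In particular, $\Omega$ contains the spectrum of $K$.

*Proof.* First let $\theta$ be real. Then (6) says $\mathbb E[(\phi-m)(\phi-\ell)]\le0$. Hence $m\le\phi(\lambda)\le\ell$ for some $\lambda\in\{0\}\cup[a,b]$, and so $\theta>0$. If $\lambda=0$, then $\theta\in[m,\ell]$. Otherwise $(\theta-\lambda)^2\le\theta\lambda/2$, that is, $\lambda/2\le\theta\le2\lambda$. In both cases $\theta\in[m,2b]$.

Now let $\theta$ be nonreal. From $h^2\le\mathbb E|\phi|^2$ and (6),

$$m\le h\le\ell,\qquad \mathbb E|\phi|^2\le\ell h.\tag{7}$$

Write $R=|\theta|$, $\sigma=\operatorname{Re}\theta/R<1$ and $t=\lambda/R$. Since $\operatorname{Im}\phi=(1-t^2)\operatorname{Im}\theta$, we have $\mathbb Et^2=1$, and therefore $R\le b$. Moreover,

$$h=2R(\sigma-\mathbb Et),\qquad |\phi|=R(1-2\sigma t+t^2)\ge R(1-t)^2.\tag{8}$$

In particular $\sigma>0$. With $\beta=a/R$, (7) and (8) give

$$\mathbb E(1-t)^4<\beta(1-\mathbb Et).\tag{9}$$

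Consider the identity

$$(1-t)^4-\beta(1-t)+(\beta-1)(1-t^2)=t(t-1)\big[(t-2)^2+t-\beta\big].$$

By (9), its left side has negative expectation. If $\beta\ge1$, its right side is nonnegative, because $t=0$ or $t\ge\beta$. Thus $\beta<1$, which means $R>a$.

Finally, (7), (8) and the Cauchy–Schwarz inequality give

$$2R(1-\sigma^2)+\sigma h=\mathbb E|\phi|\le\sqrt{\ell h}.$$

Since $\sqrt{\ell h}\le a/2$, we get $\sigma^2\ge3/4$. Since $\sqrt{\ell h}-\sigma h\le\ell/(4\sigma)$, we also get

$$R\sigma(1-\sigma^2)\le a/16 .$$

The function $\sigma(1-\sigma^2)$ decreases on $[\sqrt3/2,1]$ and exceeds $1/16$ at $0.96$. Hence $\sigma>0.96$, and

$$R(1-\sigma)\le\frac a{16\sigma(1+\sigma)}<\frac a{30}.\qquad∎$$

### 4.2 Optimal Parameter Design

We first bound what any schedule can achieve. The order of this bound is due to Scaman et al. (2017), whose examples are infinite-dimensional. Definition 1 requires finite instances, so we give a direct proof. Its last step is the classical argument for Leja's polynomial lemma.

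**Lemma 3.** Every schedule has worst-case rate at least $(1-s)/(1+s)$ on $\mathcal Q_{\mu,L}$.

*Proof.* We may assume that $s<1$ and that the worst-case rate $\gamma$ is finite. For $\omega\in\mathbb R$, let

$$v=(\sqrt a\cos\omega,\ \sqrt b\sin\omega)^T,\quad \lambda=v^Tv\in[a,b],\quad S=I-2vv^T/\lambda,\quad D=\operatorname{diag}(L,\mu).$$

Join two agents by an edge of weight $\lambda/2$, so that the positive Laplacian eigenvalue is $\lambda$. Take

$$H_1=D,\quad H_2=SDS,\quad r_1=D^{-1}v,\quad r_2=Sr_1,\quad x_i(0)=r_i.$$

Then $\boldsymbol y(0)=0$. Also $x^*=0$, because $H_1r_1+H_2r_2=v+Sv=0$. By induction, $x_2=Sx_1$, $y_2=Sy_1$, and

$$\begin{aligned}x_1(k+1)&=(I-\varepsilon_kvv^T)x_1(k)-\alpha_ky_1(k),\\ y_1(k+1)&=(I-\varepsilon_kvv^T)y_1(k)+D\big(x_1(k+1)-x_1(k)\big).\end{aligned}$$

The first coordinate $\psi_k(\omega)$ of $x_1(k)$ is therefore a trigonometric polynomial of degree at most $2k+1$, and this recursion computes it for complex $\omega$ too.

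Let $\tanh\tau=s$. At $\omega=\mathrm i\tau$,

$$v^Tx_1(0)=\frac aL\cosh^2\tau-\frac b\mu\sinh^2\tau=0.$$

The recursion is then stationary, so $\psi_k(\mathrm i\tau)=\sqrt a\cosh\tau/L$ for every $k$.

Define the polynomial $\Psi_k$, of degree at most $4k+2$, by $\Psi_k(e^{\mathrm i\omega})=e^{\mathrm i(2k+1)\omega}\psi_k(\omega)$. We have

$$\lim_k|\Psi_k(e^{-\tau})|^{1/k}=e^{-2\tau}=\frac{1-s}{1+s},\qquad \limsup_k|\Psi_k(w)|^{1/k}\le\gamma\quad(|w|=1).$$

The closed sets $\{w:|w|=1,\ |\Psi_k(w)|\le j^k\text{ for all }k\ge1\}$, $j\in\mathbb N$, cover the circle. By Baire's theorem, one of them contains an arc. A polynomial of degree $n$ bounded by one on this arc is bounded by $C^n$ on the circle, with $C$ depending only on the arc (the Bernstein–Walsh inequality; Ransford, 1995, Section 5.5). Hence the functions $k^{-1}\log|\Psi_k|$ are uniformly bounded above on the circle.

By subharmonicity, $k^{-1}\log|\Psi_k(e^{-\tau})|$ is at most the Poisson average of $k^{-1}\log|\Psi_k|$ over the circle. The reverse Fatou lemma now gives $e^{-2\tau}\le\gamma$. ∎

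The unweighted problem can now be solved exactly. The upper bound is a reduction to Chebyshev consensus as in Yi et al. (2020).

**Theorem 1.** Under Assumption 1,

$$\Gamma(\mathcal Q_{1,1})=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},$$

and the infimum is attained. Periodic schedules with $\alpha_k,\varepsilon_k>0$ and constant ratio $\alpha_k/\varepsilon_k$ come arbitrarily close to this rate.

*Proof.* Denote the right side by $q$. Lemma 3 gives $\Gamma(\mathcal Q_{1,1})\ge q$.

For attainment, take $(\alpha_0,\varepsilon_0)=(1,0)$, so that $x_i(1)=r_i$, and take $\alpha_k=0$ afterwards. If $a=b$, the gain $1/a$ gives $\boldsymbol x^*$ in one more step. Otherwise, use successively the Chebyshev gains of degrees $1,2,3,\dots$ on $[a,b]$. By (2), the first $n$ groups take $n(n+1)/2$ steps and multiply the error by at most $2^nq^{n(n+1)/2}$. An incomplete next group multiplies it by at most $\kappa^{-n}$. The rate is therefore at most $q$.

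For the last assertion, use (4) with $H=I$ and any $c\in(0,a)$. By Lemma 1, an eigenvalue of $K$ either equals $c$ or solves $(\theta-\lambda)^2=c\theta$ for some $\lambda\in[a,b]$. In the second case $\theta>0$ and $|\sqrt\theta-\sqrt\lambda|\le\sqrt c$.

Let one period consist of the gain $1/c$ and the Chebyshev gains of degree $n$ on $[(\sqrt a-\sqrt c)^2,(\sqrt b+\sqrt c)^2]$. The first factor annihilates the eigenvalue $c$, and it is bounded on this interval independently of $n$. By (2), the upper limit of the rate as $n\to\infty$ is at most $(\sqrt b-\sqrt a+2\sqrt c)/(\sqrt b+\sqrt a)$. This tends to $q$ as $c\to0$. ∎

**Remark 1.** The improvement on (1) is strict for every $\kappa$, since $\gamma^*\ge1/(1+3\kappa/2)$ and $q\le1/(1+2\sqrt\kappa)$. At $\kappa=0.01$, the rate drops from about $0.991$ to $9/11$.

With heterogeneous weights, $x^*$ is in general not the average of the $r_i$, and the reduction to consensus fails. We use two families of gains. The first contracts the real spectrum, and the second offsets the growth of the first on $\Omega'$.

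**Theorem 2.** Under Assumption 1, fix $n\ge1$. Let $(\varepsilon_k)$ have period $3n$, where one period contains, in any order,

- the Chebyshev gains of degree $2n$ on $[\varrho a/2,\,2b]$, and
- the Chebyshev gains of degree $n$ on $[a/2,\,2b]$.

Let $\alpha_k=a\varepsilon_k/(2L)$. Then the worst-case rate of (3) on $\mathcal Q_{\mu,L}$ is at most

$$\gamma_n=T_{2n}\Big(\frac{4+s^2}{4-s^2}\Big)^{-1/(3n)}\le2^{1/(3n)}\Big(\frac{2-s}{2+s}\Big)^{2/3}.\tag{10}$$

For every $\rho\in(\gamma_n,1)$, we have $\|\xi(k)\|\le C\rho^k\|\xi(0)\|$, with $C$ independent of $N$, $d$, the graph and the objective. Consequently,

$$\frac{1-s}{1+s}\le\Gamma(\mathcal Q_{\mu,L})\le\Big(\frac{2-s}{2+s}\Big)^{2/3},\qquad \frac13\cdot\frac{2s}{1+s}\le1-\Gamma(\mathcal Q_{\mu,L})\le\frac{2s}{1+s}.\tag{11}$$

*Proof.* By (4), one period multiplies $\xi$ by $p(K)$, where $p(\theta)=\prod_{k=0}^{3n-1}(1-\varepsilon_k\theta)$. For $u\in\{m,\ell\}$, let $g_u$ be the function in (2) for the interval $[u,2b]$. Then

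$$|p(\theta)|\le\frac{\cosh 2ng_m(\theta)}{\cosh 2ng_m(0)}\cdot\frac{\cosh ng_\ell(\theta)}{\cosh ng_\ell(0)},\tag{12}$$

where

$$g_m(0)=\log\frac{2+s}{2-s},\qquad \cosh 2ng_m(0)=\gamma_n^{-3n},\qquad \cosh g_\ell(0)=\frac{4+\kappa}{4-\kappa}.$$

*Step 1: $|p|\le\gamma_n^{3n}$ on $\Omega$.* On $[m,2b]$ this follows from $g_m=0$ and $g_\ell\le g_\ell(0)$.

Let $\theta\in\Omega'$, $R=|\theta|$ and $\eta=R-\operatorname{Re}\theta\le a/30$. For positive $v\neq R$,

$$|\theta-v|=\sqrt{(R-v)^2+2v\eta}\le|R-v|+\frac{v\eta}{|R-v|}.$$

Applying this with $v=u$ and $v=2b$ gives

$$\cosh g_u(\theta)-1\le\frac{\eta R}{(R-u)(2b-R)}\le\frac{a/30}{b-a/2}=\frac{\kappa}{15(2-\kappa)}=:\delta .$$

The second inequality uses $u\le a/2$ and

$$(R-a/2)(2b-R)-R(b-a/2)=(R-a)(b-R)\ge0.$$

Define $\bar g\ge0$ by $\cosh\bar g=1+\delta$. Since $\delta\le1/15$,

$$\cosh3\bar g-1=\delta(3+2\delta)^2\le10\delta=\frac{2\kappa}{6-3\kappa}\le\frac{2\kappa}{4-\kappa}=\cosh g_\ell(0)-1.$$

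Thus $g_m(\theta),g_\ell(\theta)\le\bar g\le g_\ell(0)/3$. As $\cosh(2n\bar g)\cosh(n\bar g)\le\cosh(3n\bar g)$, inequality (12) gives $|p(\theta)|\le\gamma_n^{3n}$.

By Lemma 2, the spectral radius of $p(K)$ is at most $\gamma_n^{3n}$. This proves the rate bound, and $\cosh w\ge e^w/2$ gives the inequality in (10).

*Step 2: uniformity.* Choose a contour that winds once around $\Omega$ and lies in the open set $\{|p|<\rho^{3n}\}\setminus\Omega$. It avoids $0$, because $p(0)=1$. We claim that $\|(K-\theta I)^{-1}\|$ is bounded on this contour, uniformly over all instances.

Otherwise there are instances $K_j$, points $\theta_j\to\theta$ on the contour, and unit vectors $(e_j,z_j)$ with $(K_j-\theta_jI)(e_j,z_j)\to0$. Let $\mathcal L^{(j)}$ and $H^{(j)}$ be the corresponding matrices. The first identity in (5) shows that $\|e_j\|$ stays away from zero. After normalizing $e_j$, the second gives

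$$\|\phi(\mathcal L^{(j)})e_j-cH^{(j)}e_j\|\to0 .$$

The associated distributions on $\{0\}\cup[a,b]$ have a weakly convergent subsequence, and its limit satisfies (6). Lemma 2 gives $\theta\in\Omega$, a contradiction.

Cauchy's integral formula now yields $\|p(K)^j\|\le C'\rho^{3nj}$ uniformly. Incomplete periods contribute a bounded factor, since $\|K\|$ is uniformly bounded.

*Step 3: optimality.* Let $n\to\infty$ in (10) and use Lemma 3 to obtain the first part of (11). The second part follows from

$$1-\Big(1-\frac{2s}{2+s}\Big)^{2/3}\ge\frac23\cdot\frac{2s}{2+s}\ge\frac13\cdot\frac{2s}{1+s}.\qquad∎$$

**Remark 2.** A period of order $1/s$ suffices, because $n\ge1/s$ gives $\gamma_n\le e^{-0.43s}$. In contrast, constants $\alpha,\varepsilon>0$ with worst-case rate $\gamma<1$ on $\mathcal Q_{\mu,L}$ satisfy

$$1-\gamma\le2\min\{\varrho,\ \kappa\sqrt\varrho\}.$$

To see this, take $H=hI$ with $h\in\{\mu,L\}$. The iteration has the eigenvalues $1-\alpha h$ and $1-\vartheta$, where $(\vartheta-\varepsilon\lambda)^2=\alpha h\vartheta$ and $\lambda\in[a,b]$ is a Laplacian eigenvalue. Each mode can be excited by the choice of $\boldsymbol x(0)$ and the $r_i$, and is visible in $e$ by Lemma 1.

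The two roots $\vartheta$ are positive with product $\varepsilon^2\lambda^2$, and the larger is at least $\varepsilon\lambda+\alpha h$. Hence

$$\varepsilon b+\alpha L<2,\qquad 1-\gamma\le\alpha\mu,\qquad 1-\gamma\le\varepsilon^2a^2/(\alpha L).$$

These give $1-\gamma\le2\varrho$ and $(1-\gamma)^2\le4\kappa^2\varrho$. Theorem 2 therefore gains a factor of order at least $\max\{\kappa^{-1/2},\varrho^{-1/4}\}$ over every such tuning.

### 4.3 General Objective Functions

For nonquadratic objectives, every movement of $\boldsymbol x$ can inject an error into $\boldsymbol y$ at any graph frequency, so the order of the gains matters. We use the binary ordering of Lebedev and Finogenov (1971). Agarwal et al. (2021) give related bounds on partial products, and we prove the pointwise form needed here.

Put $X_j(t)=T_{2^j}(1-t)$ for $t\in[0,1]$. The variable $t$ stands for $\lambda/b$.

**Lemma 4.** The zeros $t_1,\dots,t_{2^j}$ of the polynomial $X_j$ are positive and satisfy $\sum_k1/t_k=4^j$. They can be ordered so that, for all $k$ and $t\in[0,1]$,

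$$\Big|\prod_{l<k}(1-t/t_l)\Big|\le\max\{1,4^jt\},\qquad \Big|\prod_{l>k}(1-t/t_l)\Big|\le1.$$

*Proof.* The zeros lie in $(0,2)$, and the sum equals $T_{2^j}'(1)=4^j$. For $\zeta\in(-1,1)$, set $B_{l,\zeta}=(X_l-\zeta)/(1-\zeta)$. Since $X_{l+1}=2X_l^2-1$,

$$B_{l+1,\zeta}=B_{l,\eta}B_{l,-\eta},\qquad \eta=\sqrt{(1+\zeta)/2}.$$

Expand $X_j=B_{j,0}$ recursively into linear factors, always placing $\eta$ before $-\eta$.

A linear factor determines a chain $B_{l,\zeta_l}$, $0\le l\le j$, with $\zeta_j=0$ and $\zeta_{l+1}=2\zeta_l^2-1$. The siblings along this chain are

$$B_{l,-\zeta_l}=1-\frac{1-X_l}{1+\zeta_l},\qquad 0\le l<j .$$

The product of the later factors is the product of the siblings with $\zeta_l>0$. Each has modulus at most one, because $0\le1-X_l\le2$.

The product of the earlier factors is the product of the remaining siblings. Every sibling has modulus at most

$$\max\Big\{1,\frac{1-X_l}{1+\zeta_l}\Big\}\le\frac2{1+\zeta_l}=4\,\frac{1-\zeta_l}{1-\zeta_{l+1}}.$$

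If none has modulus greater than one, we are done. Otherwise let $i$ be the least index at which this happens. The product then has modulus at most

$$\frac{1-X_i}2\prod_{l=i}^{j-1}\frac2{1+\zeta_l}=\frac{1-X_i}2\,4^{j-i}(1-\zeta_i)\le4^{j-i}(1-X_i)\le4^jt .$$

The last step uses $1-X_{l+1}\le4(1-X_l)$ and $1-X_0=t$. ∎

Let the *block* $\mathcal B_j$ be the $2^j$ iterations with $\alpha=0$ and gains $1/(bt_k)$, ordered as in Lemma 4. Let $J\ge1$ be the least integer with $4^J\kappa\ge4$. A *sweep* has two parts, in the manner of a multigrid V-cycle:

1. For $j=0,\dots,J-1$, run $\mathcal B_j$ three times.
2. For $j=J-1,\dots,0$, run $\mathcal B_j$ once.

We measure disagreement by $|w|_*=\|(\mathcal L/a)^{1/2}w\|$, which satisfies $|w|_*\ge\|P^\perp w\|$.

**Lemma 5.** If $\nabla F$ is $L$-Lipschitz, a sweep maps $(\boldsymbol x,\boldsymbol y)$ to $(\boldsymbol x',\boldsymbol y')$ with

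$$P\boldsymbol x'=P\boldsymbol x,\qquad |\boldsymbol x'|_*\le\tfrac1{16}\|P^\perp\boldsymbol x\|,\qquad |\boldsymbol y'|_*\le\tfrac1{16}\|P^\perp\boldsymbol y\|+4L|\boldsymbol x|_* .$$

*Proof.* Let $S_j=\prod_{l<j}X_l$. With $1-t=\cos\omega$, we have $S_j=\sin(2^j\omega)/(2^j\sin\omega)$ and $\sin^2\omega\ge t$. Thus

$$S_j(t)^2\max\{1,4^jt\}\le1.\tag{13}$$

Let $q_{<k}$ and $q_{>k}$ be the products of $1-b\varepsilon_lt$ over the steps of the sweep before and after step $k$. Evaluating polynomials at $\mathcal L/b$, we obtain from (3)

$$\boldsymbol x'=S_J^4\boldsymbol x,\qquad \boldsymbol y'=S_J^4\boldsymbol y+\sum_kq_{>k}\Delta_k,\qquad \|\Delta_k\|\le L\varepsilon_k\|\mathcal Lq_{<k}\boldsymbol x\|,$$

where $\Delta_k$ is the gradient increment at step $k$.

For $t\in[\kappa,1]$, (13) gives $\sqrt{t/\kappa}\,S_J^4\le(4^J\kappa)^{-2}\le1/16$. Hence $|S_J^4w|_*\le\|P^\perp w\|/16$ for every $w$. Furthermore,

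$$\Big|\sum_kq_{>k}\Delta_k\Big|_*\le L|\boldsymbol x|_*\sum_kb\varepsilon_k\,\max_{[0,1]}|\sqrt t\,q_{<k}|\,\max_{[0,1]}|\sqrt t\,q_{>k}|.\tag{14}$$

Let step $k$ belong to a block $\mathcal B_j$. By Lemma 4, (13) and $|X_l|\le1$:

- in part 1, $|q_{<k}|\le|S_j|^3\max\{1,4^jt\}\le|S_j|$ and $|q_{>k}|\le|S_J|$;
- in part 2, $|q_{<k}|\le|S_J|^3\max\{1,4^jt\}\le|S_J|$ and $|q_{>k}|\le|S_j|$.

Also $\sqrt t\,|S_j|\le2^{-j}$, and the numbers $b\varepsilon_k$ sum to $4^j$ over the block. Each copy of $\mathcal B_j$ thus contributes at most $2^{j-J}$ to the sum on the right of (14). The total is at most $4\sum_{j<J}2^{j-J}<4$. ∎

**Theorem 3.** Under Assumption 1, let one period consist of an iteration with $(\alpha,\varepsilon)=(1/L,0)$ followed by two sweeps. The worst-case rate of (3) on $\mathcal F_{\mu,L}$ is then at most $\exp(-\varrho\sqrt\kappa/128)$. Consequently, for fixed $\varrho$,

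$$1-\Gamma(\mathcal F_{\mu,L})=\Theta(\sqrt\kappa).$$

*Proof.* Dividing the $f_i$ and $\boldsymbol y$ by $L$, we may assume $L=1$ and $\mu=\varrho$. At the start of a period, set

$$E=|\boldsymbol x|_*+|\boldsymbol y|_*,\qquad \Phi=F(P\boldsymbol x)-F(\boldsymbol x^*),\qquad G=P\nabla F(P\boldsymbol x).$$

A superscript $+$ denotes the value one period later. Since $P\boldsymbol y=P\nabla F(\boldsymbol x)$, we have $\|P\boldsymbol y-G\|\le|\boldsymbol x|_*$, and hence $\|\boldsymbol y\|\le E+\|G\|$.

After the first iteration, the state satisfies $|\boldsymbol x|_*\le E$ and $\|P^\perp\boldsymbol y\|\le2E+\|G\|$. By Lemma 5, after the first sweep it satisfies

$$|\boldsymbol x|_*\le E/16,\qquad |\boldsymbol y|_*\le(2E+\|G\|)/16+4E .$$

The second sweep gives $E^+\le(131E+\|G\|)/256$. By the Cauchy–Schwarz inequality,

$$(E^+)^2\le\frac{131^2+4^2}{256^2}\Big(E^2+\frac{\|G\|^2}{16}\Big)\le\frac38\Big(E^2+\frac{\|G\|^2}{16}\Big).$$

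Sweeps preserve $P\boldsymbol x$, so $P\boldsymbol x^+=P\boldsymbol x-P\boldsymbol y$. Smoothness gives

$$\Phi^+\le\Phi-\langle G,P\boldsymbol y\rangle+\tfrac12\|P\boldsymbol y\|^2\le\Phi-\tfrac12\|G\|^2+\tfrac12E^2 .$$

Strong convexity on the consensus subspace gives $\|G\|^2\ge2\varrho\Phi$. Therefore $V=\Phi+4E^2$ satisfies

$$V^+\le\Phi-\tfrac14\|G\|^2+2E^2\le(1-\varrho/2)V .$$

The function $V$ controls the whole state, because $\|\boldsymbol x-\boldsymbol x^*\|^2\le2\Phi/\varrho+E^2$ and $\|\boldsymbol y\|\le E+\sqrt{2\Phi}$. Each iteration is a Lipschitz map fixing $(\boldsymbol x^*,0)$, so incomplete periods contribute a bounded factor.

The period has length $M=1+8(2^J-1)<32/\sqrt\kappa$. The rate is thus at most

$$(1-\varrho/2)^{1/(2M)}\le\exp(-\varrho\sqrt\kappa/128).$$

Lemma 3 and $\mathcal Q_{\mu,L}\subset\mathcal F_{\mu,L}$ give the matching order in $\kappa$. ∎

## 5. Conclusion

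Scheduling the two parameters of DIGing accelerates it without changing its iteration structure. We obtained the exact optimal rate for the unweighted sum of squares, and the optimal order $\sqrt{\varrho\kappa}$ for all weighted sums of squares. For general smooth strongly convex functions, we obtained the optimal order in the eigengap. The exact constant in (11) and the optimal dependence on $\varrho$ in Theorem 3 remain open. The schedules contain large gains, and their sensitivity to rounding errors and noise has not been analyzed here.
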